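\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dof}{\mathrm{dof}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{Degrees of freedom for non-convex least squares and minimal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting parameters is the usual way to predict how much a model overfits. For least squares in Gaussian noise, the true amount is given by the degrees of freedom, and the count is known to bound it from above exactly when the model is convex. For non-convex models, one expects the search for the best fit to cost additional degrees of freedom, so that the count should be a lower bound. This has been proved for best subset selection and for low-rank matrices, but no general criterion was available. In this paper, we settle the question for all semi-algebraic models, singular ones included. The count is a lower bound, for every signal and noise level, if and only if the model is minimal, meaning that its mean curvature vanishes and that its sheets are balanced along their edges. The same condition is equivalent to the training error being stochastically smaller than that of a linear model with the same dimension and bias. The usual $\chi^2$ goodness-of-fit test is then valid at every singularity. Our second contribution is a classification of the real models having these properties for every design: they are the balanced polyhedral complexes. We show that tree tensor networks, linear state-space layers, complex rational networks, tree metrics and hierarchical clusterings are minimal, whereas real tensors of rank two and univariate ReLU networks are not.
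\end{abstract}

\section{Introduction}

\subsection{Optimism and parameter counting}

Let $y=\mu+\sigma Z$, where $\mu\in\RR^n$, $\sigma>0$ and $Z$ is a standard Gaussian vector. A model is a non-empty closed set $M\subset\RR^n$, for instance the closure of the set of outputs of a network on $n$ fixed inputs. The least squares estimator and its residual are
\[
\hat\mu(y)\in\operatorname*{argmin}_{m\in M}|y-m|,\qquad d(y)=|y-\hat\mu(y)|.
\]
We do not assume that $\mu\in M$. On average, the squared error of $\hat\mu(y)$ on an independent copy of $y$ exceeds the training error $d(y)^2$ by $2\sigma^2\dof(\mu,\sigma)$, where
\[
\dof(\mu,\sigma)=\sigma^{-2}\,\EE\dotp{y-\mu}{\hat\mu(y)}
\]
is called the degrees of freedom \cite{efron,stein}. When $M$ is an affine space of dimension $k$, one has
\begin{equation}\label{eq-linear}
\dof(\mu,\sigma)=k\qquad\text{and}\qquad d(y)^2/\sigma^2\sim\chi^2_{n-k}\big(d(\mu)^2/\sigma^2\big),
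\end{equation}
where $\chi^2_c(s)$ is the chi-squared law with non-centrality $s$. The first identity underlies the $C_p$ and AIC criteria, and the second underlies goodness-of-fit tests. Both are routinely used for non-linear models, with $k=\dim M$ the number of free parameters. The aim of this paper is to determine when the resulting error has a guaranteed sign.

\subsection{Degrees of freedom of non-convex models}

One direction is well understood. If $M$ is convex, then $\hat\mu$ is $1$-Lipschitz and $\dof\le k$; explicit formulas are given in \cite{meyer,kato}. If $M$ is not convex, then $\dof$ is unbounded as $(\mu,\sigma)$ varies \cite{janson}.

The other direction asks whether the excess $\dof-k$ is non-negative. Tibshirani \cite{tibshirani} studied this excess for variable selection, under the name of search degrees of freedom, and raised the question of its sign. Hansen and Sokol \cite{hansen} proved that $\dof\ge\EE\dive\hat\mu(y)$ for every closed set. This gives $\dof\ge k$ for finite unions of $k$-dimensional subspaces, and the penalized version was treated in \cite{mikkelsen,rosset}. For matrices of bounded rank, $\dof\geq k$ follows from a closed form expression in terms of singular values \cite{mukherjee,mazumder}; see also \cite{fukumizu} for linear networks. These arguments need either flat pieces or an explicit estimator. Neither is available for tensor formats or non-linear networks, and for a curved model the divergence can lie on either side of $k$.

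\subsection{The difficulty with singularities}

The models used in learning have singular points, where a rank drops or several structures merge. At such points, \eqref{eq-linear} fails even in the limit $\sigma\to0$ \cite{watanabe}. Drton \cite{drton} showed that the $\chi^2_{n-k}$ threshold can then be too large or too small, depending on the model. This has motivated tests which avoid the likelihood ratio altogether, for instance for latent trees \cite{leung}, or which inflate the threshold using a bound on the curvature \cite{andrews}.

The uncorrected threshold has been justified in special cases: rank constraints with a Kronecker covariance \cite{schott,guggenberger}, and a model of trees with three leaves \cite{mitchell}. A theorem of Klartag \cite{klartag} on Gaussian measures of tubes can be read as a third case, that of complex sets defined by as many holomorphic equations as their codimension.

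\subsection{Minimal models}

We show that these positive results all come from one property. A smooth manifold is called minimal when its mean curvature vanishes. For a singular model, we require in addition that the sheets leaving an edge do not all point into one open half-space (Definition~\ref{def-minimal}).

We rely on several ideas from geometric analysis. The comparison between tubes around minimal submanifolds and around flat ones is due to Heintze and Karcher \cite{heintze}; see also \cite{gromov}. Weak notions of minimality based on distance functions and maximum principles appear in \cite{ambrosio,white}. Passing from a bound on a Laplacian to a bound on the heat flow is the method of Cheeger and Yau \cite{cheeger}, and removing small singular sets with Riesz potentials follows Harvey and Lawson \cite{harvey}. Minimality of the smooth part is known for matrices of fixed rank \cite{kozhasov} and for the Tucker format \cite{heaton}. To our knowledge, the statistical characterizations below are new.

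\subsection{Contributions}

Our main result is Theorem~\ref{thm-dof}. It states that a semi-algebraic model of dimension $k$ satisfies $\dof\ge k$ for all $(\mu,\sigma)$ if and only if it is minimal. The inequality is then strict, unless the model is affine. Theorem~\ref{thm-law} shows that minimality is also equivalent to the second identity in \eqref{eq-linear} holding as a stochastic inequality. Theorem~\ref{thm-design} identifies the real models for which these inequalities hold for every design, or equivalently for every noise covariance. In that theorem, the converse only uses signals lying in the model.

These results have the following consequences.
\begin{itemize}
\item Parameter counting always underestimates the overfitting of non-affine Tucker, tensor train and hierarchical tensor models, of linear state-space layers, and of complex rational networks of any depth.
\item At every singularity of a minimal model, the limiting generalization error of maximum likelihood is stochastically larger than for a regular model of the same dimension. Its tail is larger by at most the density of the model at that point.
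\item The hypothesis that the data come from some tree, or from some hierarchical clustering, can be tested with the classical $\chi^2$ threshold. This holds for any number of leaves and any covariance, unresolved trees included.
\end{itemize}

\subsection{Outline}

Section~\ref{sec-ls} sets up the problem, and Section~\ref{sec-smooth} computes the divergence when the fit is a smooth point. Section~\ref{sec-main} deals with singular points and proves the main theorem. Sections~\ref{sec-law} and~\ref{sec-design} treat the law of the training error and arbitrary designs. Section~\ref{sec-ex} contains the examples, and Section~\ref{sec-select} an extension to model selection. The more technical proofs are in the appendices.

\section{The least squares estimator}\label{sec-ls}

\subsection{Convex potential}

The function
\[
\varphi(y)=\tfrac12\big(|y|^2-d(y)^2\big)=\max_{m\in M}\ \dotp{y}{m}-\tfrac12|m|^2
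\]
is convex, and every nearest point to $y$ is a subgradient of $\varphi$ at $y$. Hence $\hat\mu$ is almost everywhere unique and equal to $\nabla\varphi$. The distributional Laplacian $\Delta\varphi$ is a non-negative measure. Let $\gamma_\sigma$ be the density of $\sigma Z$. Since $\hat\mu$ has linear growth, integration by parts gives, as in \cite{hansen},
\begin{equation}\label{eq-stein}
\dof(\mu,\sigma)=\int\gamma_\sigma(y-\mu)\,\Delta\varphi(\mathrm{d}y).
\end{equation}
The right-hand side converges to $\Delta\varphi$ in the sense of distributions as $\sigma\to0$. So, for every real $a$,
\begin{equation}\label{eq-equiv}
\dof(\mu,\sigma)\ge a\ \text{ for all }(\mu,\sigma)\quad\Longleftrightarrow\quad\Delta\varphi\ge a .
\end{equation}

From now on, $M$ is closed and semi-algebraic, of dimension $k$ with $1\le k\le n-1$. We refer to \cite{bcr} for the standard properties of such sets. The function $\varphi$ is then smooth on an open set of full measure, and $\Delta\varphi$ is non-negative on the complement. The conditions in \eqref{eq-equiv} are therefore equivalent to $\dive\hat\mu\ge a$ almost everywhere.

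\subsection{Strata and exit directions}

A stratification of $M$ is a finite partition into connected semi-algebraic smooth submanifolds, such that for each stratum $S$, the set $\bar S\setminus S$ is covered by strata of smaller dimension. One always exists, and we fix one. The union $\Rr$ of the strata of dimension $k$ is a smooth manifold which is open in $M$. The strata of dimension $k-1$ are called \emph{edges}. The union $\Ll$ of the remaining strata is closed.

Let $S\subset M$ be a smooth submanifold and $x\in S$. The nearest point projection $p_S$ onto $S$ is smooth near $x$. The set $V_S(x)$ of \emph{exit directions} consists of all limits of
\[
\frac{m-p_S(m)}{|m-p_S(m)|}\qquad\text{as }m\to x,\ m\in M\setminus S .
\]
It is a compact, possibly empty, set of unit vectors normal to $S$. We say that $M$ is \emph{balanced} along $S$ if $0$ lies in the convex hull of $V_S(x)$ for every $x\in S$. If this fails at $x$, then by separation there are a unit vector $v\perp T_xS$ and $c\in(0,1)$ such that
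\begin{equation}\label{eq-wedge}
\dotp{v}{m-p_S(m)}\ge 2c\,|m-p_S(m)|\qquad\text{for all }m\in M\text{ near }x.
\end{equation}

\subsection{Notations}

For $x\in\Rr$, we denote by $\mathrm{II}_x$ the second fundamental form of $\Rr$, and by $H(x)=\sum_i\mathrm{II}_x(e_i,e_i)$ the mean curvature vector, where $(e_i)$ is an orthonormal basis of $T_x\Rr$. For a normal vector $v$, we set $A_v=(\dotp{v}{\mathrm{II}_x(e_i,e_j)})_{i,j}$, so that $\tr A_v=\dotp{H(x)}{v}$. The trace of a quadratic form $Q$ on a subspace $T$ is written $\tr_TQ$. We write $\le_{\rm st}$ for the usual stochastic order. When several models are involved, we add a subscript, as in $d_M$, $\varphi_M$ and $\dof_M$.

\section{Computation of the divergence at smooth points}\label{sec-smooth}

We begin with the case where the fit avoids the singularities. The trace formula below is classical (see \cite{hansen}), and we include its short proof.

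\begin{prop}\label{prop-div}
Suppose that $\hat\mu$ is smooth near $y$ and that $x=\hat\mu(y)\in\Rr$. Let $v=y-x$, and let $\kappa_1,\dots,\kappa_k$ be the eigenvalues of $A_v$. Then $\kappa_i<1$ for all $i$, and
\begin{equation}\label{eq-div}
\dive\hat\mu(y)=\tr\big((\Id-A_v)^{-1}\big)=k+\dotp{H(x)}{v}+\sum_{i=1}^k\frac{\kappa_i^2}{1-\kappa_i}.
\end{equation}
\end{prop}

The last term in \eqref{eq-div} is non-negative and is $O(|v|^2)$ for small $v$, while the middle term changes sign with $v$. This is why the mean curvature decides the sign of $\dof-k$.

\begin{proof}
Let $\zeta$ be a local parameterization of $\Rr$ with $\zeta(0)=x$, such that $J=D\zeta(0)$ has orthonormal columns. Near $y$, write $\hat\mu=\zeta\circ\theta$. The Hessian of $\frac12|y-\zeta(\cdot)|^2$ at its minimizer $0$ is $\Id-A_v$, which is thus positive semi-definite. Differentiating the normal equation $D\zeta(\theta)^\top(y-\zeta(\theta))=0$ with respect to $y$ gives $(\Id-A_v)D\theta=J^\top$. Since $J^\top$ has rank $k$, the matrix $\Id-A_v$ is invertible, and $D\hat\mu=J(\Id-A_v)^{-1}J^\top$. We conclude using $\frac1{1-\kappa}=1+\kappa+\frac{\kappa^2}{1-\kappa}$.
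\end{proof}

Although the singular set has dimension less than $k$, the fit may belong to it with positive probability. The next section determines when this happens.

\section{Degrees of freedom of singular models}\label{sec-main}

\begin{defn}\label{def-minimal}
The model $M$ is \emph{minimal} if
\begin{itemize}
\item[(M1)] $\Rr$ is dense in $M$;
\item[(M2)] $H=0$ on $\Rr$;
\item[(M3)] $M$ is balanced along every edge.
\end{itemize}
\end{defn}

\begin{thm}\label{thm-dof}
One has $\dof(\mu,\sigma)\ge k$ for all $\mu\in\RR^n$ and $\sigma>0$ if and only if $M$ is minimal. In this case, either $M$ is an affine space, or $\dof(\mu,\sigma)>k$ for all $(\mu,\sigma)$.
\end{thm}

\begin{rem}
It follows that minimality does not depend on the stratification. Nothing has to be checked on the singularities of codimension two or more, which are usually the complicated ones.
\end{rem}

\begin{rem}
Let $M\subset\RR^2$ be a union of half-lines issued from $0$, with consecutive angles $\alpha_j$. It is minimal if and only if all $\alpha_j\le\pi$, and then polar coordinates give $\dof(0,\sigma)=1+\frac1{2\pi}\sum_j\sin\alpha_j$. For two half-lines making an angle $\alpha\in(0,\pi)$, one finds instead $\frac12+\frac{\alpha+\sin\alpha}{2\pi}<1$. So non-convexity alone does not give a positive excess.
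\end{rem}

The proof uses two lemmas. The first says that a stratum captures a set of observations of positive measure exactly when it is unbalanced. We denote by $\mathrm{N}S$ the normal bundle of $S$, which is a manifold of dimension $n$.

\begin{lem}\label{lem-edge}
Let $S\subset M$ be a semi-algebraic smooth submanifold.
\begin{itemize}
\item[(a)] If $M$ is not balanced along $S$, the essential infimum of $\dive\hat\mu$ is at most $\dim S$.
\item[(b)] If $M$ is balanced along $S$, the set $\mathcal A_S=\{(x,v)\in\mathrm{N}S:\ d(x+v)=|v|\}$ has measure zero in $\mathrm{N}S$. In particular, almost no $y$ has a nearest point in $S$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Take $x,v,c$ as in \eqref{eq-wedge}, and let $y=x-tw$, where $|w-v|<c$ and $t>0$ is small. Let $m$ be a nearest point to $y$, and set $s=p_S(m)$ and $h=m-s$. Both $m$ and $s$ are within $O(t)$ of $x$. Since $h$ is normal to $S$ at $s$, we have $\dotp{x-s}{h}=O(t^2)|h|$. Therefore
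\[
0\ge|y-m|^2-|y-s|^2=|h|^2+2t\dotp{w}{h}-2\dotp{x-s}{h}\ge\big(2ct-O(t^2)\big)|h|,
\]
so that $h=0$. Hence $\hat\mu=p_S$ on open sets arbitrarily close to $x$. The claim follows because $\dive p_S$ is continuous and equals $\dim S$ at $x$.

(b) The set $\mathcal A_S$ is semi-algebraic. If it has positive measure, it has an interior point $(x,v)$ in $\mathrm{N}S$. Choose $\epsilon>0$ such that $(x,v+\epsilon\nu)$ is an interior point for every unit normal $\nu$. Let $\nu\in V_S(x)$ be the limit associated with a sequence $m_i\to x$, and let $s_i=p_S(m_i)$. Choose $v_i\perp T_{s_i}S$ converging to $v+\epsilon\nu$. For large $i$ we have $(s_i,v_i)\in\mathcal A_S$, hence $|s_i+v_i-m_i|\ge|v_i|$. This reads
\[
2\dotp{v_i}{m_i-s_i}\le|m_i-s_i|^2 .
\]
Dividing by $|m_i-s_i|$ and passing to the limit gives $\dotp{v}{\nu}\le-\epsilon$. This holds for all $\nu\in V_S(x)$, which contradicts balancedness. Finally, the observations having a nearest point in $S$ form the image of $\mathcal A_S$ under the smooth map $(x,v)\mapsto x+v$.
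\end{proof}

The second lemma is proved in Appendix~\ref{app-codim}.

\begin{lem}\label{lem-codim}
A minimal model is balanced along every stratum of dimension less than $k$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm-dof}]
Suppose that $M$ is minimal. By Lemmas~\ref{lem-codim} and~\ref{lem-edge}(b), $\hat\mu(y)\in\Rr$ for almost every $y$. Then \eqref{eq-div} and (M2) give $\dive\hat\mu\ge k$ almost everywhere, and we conclude by \eqref{eq-equiv}.

Conversely, suppose that $\dive\hat\mu\ge k$ almost everywhere. By Lemma~\ref{lem-edge}(a), $M$ is balanced along every stratum of dimension less than $k$. This gives (M3), and it also gives (M1). Indeed, if $M\setminus\bar\Rr$ were non-empty, take a stratum $S$ of largest dimension meeting it, at a point $x$. Then $M=S$ near $x$, so $V_S(x)$ would be empty. For (M2), let $x\in\Rr$. Near $x$, the map $\hat\mu=p_\Rr$ is smooth, so $\dive\hat\mu\ge k$ everywhere near $x$. By \eqref{eq-div},
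\[
\dive\hat\mu\big(x-tH(x)\big)=k-t|H(x)|^2+O(t^2),
\]
which forces $H(x)=0$.

Finally, let $M$ be minimal with $\dof(\mu,\sigma)=k$ for one pair $(\mu,\sigma)$. By \eqref{eq-stein}, the non-negative measure $\Delta\varphi-k$ vanishes. Then $\varphi$ is smooth and its second derivatives are harmonic. They are bounded, since $0\preceq\nabla^2\varphi\preceq k\,\Id$, so they are constant by Liouville's theorem. Hence $\hat\mu$ is an affine map and $M=\hat\mu(\RR^n)$ is an affine space.
\end{proof}

\section{Law of the training error}\label{sec-law}

Theorem~\ref{thm-dof} compares expectations. We now show that it extends to a comparison of whole distributions.

\begin{thm}\label{thm-law}
The model $M$ is minimal if and only if, for all $\mu\in\RR^n$ and $\sigma>0$,
\begin{equation}\label{eq-law}
d(y)^2/\sigma^2\ \le_{\rm st}\ \chi^2_{n-k}\big(d(\mu)^2/\sigma^2\big).
\end{equation}
\end{thm}

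For a minimal model, the test which rejects ``$\mu\in M$'' when $d(y)^2/\sigma^2$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{n-k}$ thus has level $\alpha$, at every noise level and every point of the model. No smaller threshold has this property, since $\chi^2_{n-k}$ is the limiting law at points of $\Rr$ as $\sigma\to0$.

The proof rests on the following lemma, which is proved in Appendix~\ref{app-heat}.

\begin{lem}\label{lem-heat}
Let $q:\RR^n\to\RR_+$ be locally Lipschitz, with $|\nabla q|^2=4q$ almost everywhere, and let $c\ge1$ be an integer. If $\Delta q\le2c$ in the sense of distributions, then $q(\mu+\sigma Z)/\sigma^2\le_{\rm st}\chi^2_c(q(\mu)/\sigma^2)$. If $\Delta q\ge2c$, the reverse comparison holds.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm-law}]
The function $q=d^2$ satisfies $\nabla q=2(y-\hat\mu)$ almost everywhere, and $\Delta q=2n-2\Delta\varphi$. If $M$ is minimal, Lemma~\ref{lem-heat} applies with $c=n-k$. Conversely, taking expectations in \eqref{eq-law} gives $2\sigma^{-2}(\gamma_\sigma*q-q)\le2(n-k)$. Letting $\sigma\to0$, we obtain $\Delta q\le2(n-k)$, that is, $\Delta\varphi\ge k$. We conclude by \eqref{eq-equiv} and Theorem~\ref{thm-dof}.
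\end{proof}

At the vertex of a cone, the estimation error can be bounded on both sides. The upper bound is a tube estimate of the type found in \cite{heintze,naiman}.

\begin{cor}\label{cor-cone}
Let $M$ be a minimal cone. Let $\Theta$ be its density, that is, the $k$-volume of $M\cap\{|x|\le1\}$ divided by the volume of the unit ball of $\RR^k$. Then, for all $t\ge0$,
\[
\PP(\chi^2_k>t)\ \le\ \PP\big(|\hat\mu(Z)|^2>t\big)\ \le\ \Theta\,\PP(\chi^2_k>t).
\]
\end{cor}

\begin{proof}
For a cone, $y-\hat\mu\perp\hat\mu$. So $q=2\varphi$ equals $|\hat\mu|^2$, and it satisfies $|\nabla q|^2=4q$ and $\Delta q\ge2k$. Lemma~\ref{lem-heat} gives the lower bound.

Almost every $y$ can be written as $x+v$ with $x=\hat\mu(y)\in\Rr$, $v\perp T_x\Rr$ and $\Id-A_v\succ0$. On such pairs, the Jacobian of $(x,v)\mapsto x+v$ is $\det(\Id-A_v)$. It is at most $1$ by the arithmetic-geometric mean inequality, since $\tr A_v=0$. Moreover $|x+v|^2=|x|^2+|v|^2$. Integrating over $v$, the probability is at most
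\[
(2\pi)^{-k/2}\int_{\Rr\cap\{|x|^2>t\}}e^{-|x|^2/2}\,\mathrm{d}x=\Theta\,\PP(\chi^2_k>t).\qedhere
\]
\end{proof}

These bounds carry over to maximum likelihood. Consider $N$ independent samples from a distribution $P_0$ in a regular exponential family of dimension $n$, and a submodel containing $P_0$. Take a smooth chart, centred at $P_0$, in which the Fisher information at $P_0$ is the identity. Suppose that the submodel coincides near $0$ with a semi-algebraic set $M$ of dimension $k$.

We recall the following facts \cite{chernoff,geyer,drton}. As $t\to\infty$, the functions $d_{tM}$ converge locally uniformly to $d_C$, where the tangent cone $C$ is closed, semi-algebraic and of dimension at most $k$. The likelihood ratio statistic $\lambda_N$ of the submodel against the full family converges in law to $d_C(Z)^2$. The maximum likelihood estimator $\hat\theta_N$ in the submodel satisfies $\sqrt N\hat\theta_N\to\hat\mu_C(Z)$ in law. In particular, $2N\,\mathrm{KL}(P_0\|P_{\hat\theta_N})$ converges in law to $|\hat\mu_C(Z)|^2$.

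\begin{cor}\label{cor-mle}
If $M$ is minimal, the limiting law of $\lambda_N$ is stochastically smaller than $\chi^2_{n-k}$. The limiting law of $2N\,\mathrm{KL}(P_0\|P_{\hat\theta_N})$ satisfies both bounds of Corollary~\ref{cor-cone}, where $\Theta$ is the density of $C$.
\end{cor}

\begin{proof}
Each $tM$ is minimal, so $\Delta\varphi_{tM}\ge k$. This passes to the limit and gives $\Delta\varphi_C\ge k$. Lemma~\ref{lem-edge}(a), applied to a stratum of $C$ of top dimension, shows that $\dim C=k$. So $C$ is minimal by Theorem~\ref{thm-dof}, and we apply Theorem~\ref{thm-law} and Corollary~\ref{cor-cone} to $C$.
\end{proof}

\section{Degrees of freedom for arbitrary designs}\label{sec-design}

An invertible design $X$ replaces the model by $XM$. Generalized least squares with noise covariance $\Sigma$ does the same, with $X=\Sigma^{-1/2}$. Since the mean curvature depends on the metric, minimality need not survive this operation.

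Consider a finite polyhedral complex, all of whose maximal faces have dimension $k$. For each face $F$ of dimension $k-1$, choose one vector pointing from $F$ into each adjacent $k$-face. We call the complex \emph{balanced} if, for every $F$, some convex combination of these vectors is parallel to $F$. This is a weak form of the balancing condition of tropical geometry.

\begin{thm}\label{thm-design}
The following are equivalent.
\begin{itemize}
\item[(i)] $XM$ is minimal for every invertible $X$.
\item[(ii)] $\dof_{XM}(\mu,1)\ge k$ for every invertible $X$ and every $\mu\in XM$.
\item[(iii)] There is $t>0$ such that $\PP(d_{XM}(\mu+Z)^2>t)\le\PP(\chi^2_{n-k}>t)$ for every invertible $X$ and every $\mu\in XM$.
\item[(iv)] $M$ is the support of a balanced polyhedral complex.
\end{itemize}
\end{thm}

\begin{rem}
Condition (iii) only asks that the $\chi^2$ test be valid at a single level, under the null hypothesis. The proof is given in Appendix~\ref{app-design}. Its main step shows that a suitable design makes any curved point, or any unbalanced point, look like the boundary of a half-space.
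\end{rem}

\section{Examples}\label{sec-ex}

\subsection{Tensor networks and state-space layers}

For models which are affine in each block of parameters, the following criterion avoids any description of the singularities.

\begin{lem}\label{lem-lines}
Suppose that through each point of a dense subset of $M$ pass $k$ lines contained in $M$, whose unit directions satisfy $\sum_ie_ie_i^\top\preceq\kappa\,\Id$. Then $\dof\ge k/\kappa$ for all $(\mu,\sigma)$. In particular, $M$ is minimal if the lines are orthogonal.
\end{lem}

\begin{proof}
Since $M$ is closed, such lines pass through every point of $M$, by compactness. Let $\varphi$ be smooth near $y$, and take the lines through $x=\hat\mu(y)$. Using $m=x\pm te_i$ in the definition of $\varphi(y\pm te_i)$ gives
\[
\varphi(y+te_i)+\varphi(y-te_i)-2\varphi(y)\ge t^2 .
\]
Hence $k\le\sum_ie_i^\top\nabla^2\varphi(y)e_i\le\kappa\,\Delta\varphi(y)$, because $\nabla^2\varphi(y)\succeq0$. We conclude by \eqref{eq-equiv} and Theorem~\ref{thm-dof}.
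\end{proof}

A \emph{tree tensor network} is specified by a rooted tree, with a matrix $B_v\in\RR^{p_v\times r_v}$ at each node and $r_{\rm root}=1$. For a leaf, $p_v$ is the size of the corresponding mode and we set $\tilde U_v=\Id$. For another node, $p_v=\prod_cr_c$ and $\tilde U_v=\bigotimes_cU_c$, where $c$ runs over the children of $v$. In both cases $U_v=\tilde U_vB_v$, and the output is the tensor $U_{\rm root}$. This covers low-rank matrices and the Tucker, tensor train and hierarchical formats. The unfolding which separates the leaves below $v$ from the others has the form $U_vW_v^\top$. We assume that the ranks are not redundant, in the sense that this unfolding has rank $r_v$ for generic parameters.

A \emph{state-space layer} is the matrix of the linear map $(u_t)_{t\le T}\mapsto(z_t)_{t\le T}$ defined by
\[
h_t=A_th_{t-1}+B_tu_t,\qquad z_t=C_th_{t-1}+D_tu_t,
\]
where $u_t\in\RR^a$, $z_t\in\RR^b$, $h_t\in\RR^{r_t}$ and $r_0=r_T=0$. We assume likewise that the block mapping $(u_s)_{s\le t}$ to $(z_s)_{s>t}$ has rank $r_t$ for generic parameters.

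\begin{prop}\label{prop-tensor}
The closures of these two models are minimal for the Frobenius norm, with respective dimensions
\[
k=p_{\rm root}+\sum_{v\ne{\rm root}}r_v(p_v-r_v)\qquad\text{and}\qquad k=\sum_t\big((r_t+b)(r_{t-1}+a)-r_t^2\big).
\]
Moreover, if a linear map $X$ satisfies $(1-\delta)|u|^2\le|Xu|^2\le(1+\delta)|u|^2$ on $M-M$ with $\delta<1$, then $\dof_{XM}\ge\frac{1-\delta}{1+\delta}\,k$.
\end{prop}

\begin{proof}
A change of basis at a non-root node, or in a state $h_t$, does not affect the output. Using it to normalize a square block of $B_v$, or of $[A_t\ B_t]$, shows that $\dim M\le k$. We now construct $k$ orthogonal lines through a generic point, each obtained by moving a single block of parameters. This proves that $\dim M=k$, and Lemma~\ref{lem-lines} applies.

For tensors we use the standard gauge of \cite{holtz,uschmajew}, in which the $U_v$, $v\neq{\rm root}$, have orthonormal columns. Replacing $B_v$ by $B_v+sE$ moves the tensor along a line. Let $L_v$ be the space of directions obtained with $B_v^\top E=0$, or with arbitrary $E$ if $v$ is the root. The unfolding at $v$ of such a direction is $\tilde U_vEW_v^\top$. So $\dim L_v=r_v(p_v-r_v)$ for $v\ne{\rm root}$, and $\dim L_{\rm root}=p_{\rm root}$. Given two distinct nodes, one of them, say $v$, is not an ancestor of the other one, $w$. In the unfolding at $v$, the elements of $L_w$ have their columns in the range of $U_v$. Those of $L_v$ have their columns orthogonal to it, since $U_v^\top\tilde U_vE=B_v^\top E=0$. Hence $L_v\perp L_w$.

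For the state-space layer, write $h_t=R_t(u_s)_{s\le t}$, where $R_t=[A_t\ B_t]\,\mathrm{diag}(R_{t-1},\Id)$. Choose the bases so that each $R_t$ has orthonormal rows. Let $L_t$ be the space of directions obtained by moving $[C_t\ D_t]$ freely, and moving $[A_t\ B_t]$ by a matrix $E$ with $E[A_t\ B_t]^\top=0$. By the rank assumption, $\dim L_t=(r_t+b)(r_{t-1}+a)-r_t^2$. For $t<t'$, elements of $L_t$ and $L_{t'}$ overlap only on the block mapping $(u_s)_{s\le t}$ to $(z_s)_{s\ge t'}$. On this block, the rows of the latter lie in the row space of $R_t$, and the rows of the former are orthogonal to it. Hence $L_t\perp L_{t'}$.

Finally, the span of the $k$ orthonormal directions $e_i$ lies in the range of the differential of the parameterization. It thus consists of limits of rescaled elements of $M-M$, and the bounds on $X$ hold on it. So Lemma~\ref{lem-lines} applies to $XM$ and the directions $Xe_i/|Xe_i|$, with $\kappa=\frac{1+\delta}{1-\delta}$.
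\end{proof}

\subsection{Complex networks}

\begin{prop}
Let $F$ be a rational map from $\CC^p$ to $\CC^m\simeq\RR^{2m}$ whose Jacobian has generic rank $r$, with $0<r<m$. Then the closure $M$ of its image is minimal, with $k=2r$.
\end{prop}

\begin{proof}
The set $M$ is an irreducible complex algebraic variety of dimension $r$, and its smooth points are dense in it \cite{mumford}. Stratify $M$ by its iterated singular loci. All strata have even real dimension, so there are no edges. On a complex submanifold, $\mathrm{II}(ie,ie)=-\mathrm{II}(e,e)$, and hence $H=0$.
\end{proof}

This covers complex networks with polynomial or rational activations, of any depth and on any inputs. It also covers complex tensors of bounded rank, and tensor networks with loops, under any complex design. No assumption is made on the number of equations defining $M$, in contrast with \cite{klartag}.

\subsection{Trees and hierarchical clustering}

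Consider dissimilarities $D\in\RR^{\binom m2}$ between $m$ items. For a set $A$ of items, let $\delta_A(i,j)=1$ if exactly one of $i,j$ lies in $A$, and $\delta_A(i,j)=0$ otherwise. The space of \emph{tree metrics} $\mathcal T_m$ consists of the sums $\sum_ew_e\delta_{A_e}$ over the branches $e$ of a tree with these $m$ leaves. Here $A_e$ is one side of $e$, and $w_e\ge0$ for internal branches, while the pendant weights are unconstrained. The space of \emph{ultrametrics} $\mathcal U_m$ consists of the $D$ for which $D_{ij}$ is the height of the last common ancestor of $i$ and $j$ in a rooted tree, the heights being real numbers which increase towards the root.

Both spaces are polyhedral fans, with one cone for each tree, and their maximal cones correspond to binary trees \cite{speyer,ardila}. Their dimensions are $2m-3$ and $m-1$.

\begin{prop}\label{prop-trees}
The models $\mathcal T_m$, $m\ge4$, and $\mathcal U_m$, $m\ge3$, satisfy the conditions of Theorem~\ref{thm-design}.
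\end{prop}

\begin{proof}
These fans are tropical varieties \cite{speyer,ardila}, and we recall why they are balanced. A face of codimension one of $\mathcal T_m$ is a tree with one node of degree four, which splits the leaves into $A,B,C,D$. Its three resolutions point in the directions $\delta_{A\cup B}$, $\delta_{A\cup C}$ and $\delta_{A\cup D}$. Their sum equals $\delta_A+\delta_B+\delta_C+\delta_D$, which is parallel to the face. A face of codimension one of $\mathcal U_m$ has one node with three children. Each resolution lowers the dissimilarities between two of these children. The sum of the three directions lowers the node itself, and is again parallel to the face.
\end{proof}

A fixed binary tree is a convex model, with at most $k$ degrees of freedom. By Theorem~\ref{thm-dof}, the search over trees always more than makes up for the loss due to the sign constraints.

As an application, consider the union of all centred Gaussian latent tree models whose $m$ leaves are observed. Take a covariance $\Sigma$ in this model with non-zero correlations $\rho_{ij}$, and such that no leaf is perfectly correlated with its neighbour in the tree. In the chart $(\log\Sigma_{ii},-\log|\rho_{ij}|)$, the model coincides near $\Sigma$ with $\RR^m\times\mathcal T_m$. This set remains minimal after normalizing the Fisher information. By Corollary~\ref{cor-mle}, the likelihood ratio test with $\binom m2-(2m-3)=\binom{m-2}2$ degrees of freedom is asymptotically valid at $\Sigma$, whether or not the true tree is binary.

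\subsection{Two models which are not minimal}

In each of the following cases we exhibit an unbalanced submanifold of dimension $k-1$. By Lemma~\ref{lem-edge}(a) and \eqref{eq-equiv}, this gives $\inf_{\mu,\sigma}\dof\le k-1$.

\paragraph{Real tensors of rank two.} Let $M$ be the closure of the set of real $n_1\times n_2\times n_3$ tensors of rank at most two, where $n_1\ge3$ and $n_2,n_3\ge2$. Consider
\[
x=e_2\otimes e_1\otimes e_1+e_1\otimes e_2\otimes e_1+e_1\otimes e_1\otimes e_2 .
\]
Near $x$, the set $M$ is the part of the manifold of Tucker rank $(2,2,2)$ where the hyperdeterminant of the core is non-negative \cite{desilva}. At $x$ the hyperdeterminant vanishes, and its derivative in the direction $e_2^{\otimes3}$ equals $4$. So $M$ is locally a manifold with boundary, and there is a single exit direction.

\paragraph{Univariate ReLU networks.} Consider the functions $b+cx+\sum_{j\le m}a_j(x-t_j)_+$ on inputs $x_1<\dots<x_n$, where $n\ge3m+2$. We use as linear coordinates the first two values, together with the changes of slope at $x_2,\dots,x_{n-1}$ of the piecewise linear interpolant. A neuron contributes two adjacent changes of slope of the same sign, so $k=2m+2$. Let $S$ be the set where the changes of slope are positive on the $m$ groups $\{3\},\{6,7\},\dots,\{3m,3m+1\}$ and vanish elsewhere. A neuron meets at most one group, so near a point of $S$ each group uses exactly one neuron. The only ways to leave $S$ are thus to increase coordinate $2$ or coordinate $4$. These two directions are independent modulo the tangent space of $S$, so $M$ is not balanced along $S$.

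\section{Remarks on model selection}\label{sec-select}

The lower bound persists when the size of the model is also chosen from the data. The following extends the result of \cite{rosset} from linear subspaces to minimal models.

\begin{cor}
Let $M_1,\dots,M_J$ be minimal, of dimensions $k_1,\dots,k_J$, and let $c_1,\dots,c_J$ be fixed penalties. Let $\hat\jmath(y)$ be the first minimizer of $\frac12d_{M_j}(y)^2+c_j$. Then the estimator $\hat\mu_{M_{\hat\jmath(y)}}(y)$ has at least $\EE\,k_{\hat\jmath(y)}$ degrees of freedom, for all $(\mu,\sigma)$.
\end{cor}

\begin{proof}
The function $\Phi=\max_j(\varphi_{M_j}-c_j)$ is convex. The map $\hat\jmath$ is semi-algebraic, hence locally constant on an open set of full measure. On this set, the estimator equals $\nabla\Phi$, and $\Delta\Phi\ge k_{\hat\jmath}$. On the complement, $\Delta\Phi\ge0$. It remains to apply \eqref{eq-stein} with $\Phi$ in place of $\varphi$.
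\end{proof}

\section{Conclusion}

The number of parameters of a semi-algebraic model is an upper bound on its degrees of freedom exactly when the model is convex, and we have shown that it is a lower bound exactly when the model is minimal. Minimality also makes the classical goodness-of-fit test valid at all singularities.

For a fixed design, our converse statements use signals outside the model. We have not characterized the models for which the inequalities hold for all $\mu\in M$ under that design alone. Our results also concern the global least squares fit. It would be interesting to extend them to the output of local training algorithms, whose jumps need not have a favourable sign.

\appendix

\section{Proof of Lemma~\ref{lem-codim}}\label{app-codim}

There is nothing to prove for $k=1$, so let $k\ge2$. Suppose that \eqref{eq-wedge} holds at a point $x$ of a stratum $S\subset\Ll$. We construct a function whose maximum on $M$ near $x$ cannot lie in any stratum.

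\paragraph{A barrier.} For $\Lambda>0$, let
\[
f(z)=-\dotp{v}{z-p_S(z)}+\Lambda|z-p_S(z)|^2-|z-x|^2 .
\]
The Hessian of $|z-p_S(z)|^2$ at $x$ is twice the orthogonal projector onto $(T_xS)^\perp$. Its trace on any $k$-plane is therefore at least $2(k-\dim S)>0$. We can thus choose $\Lambda$ large, and then a small closed ball $B$ of centre $x$ and radius $\rho$, so that $\tr_T\nabla^2f>0$ on $B$ for all $k$-planes $T$. By \eqref{eq-wedge}, shrinking $B$ if necessary, we also have $f(m)\le-|m-x|^2$ on $M\cap B$.

\paragraph{A potential.} Let $K(z)=\log|z|$ if $k=2$, and $K(z)=-|z|^{2-k}$ if $k\ge3$. The Hessian $\nabla^2K(z)$ is a positive multiple of $\Id-k\,zz^\top/|z|^2$, so its trace on every $k$-plane is non-negative.

Let $\omega$ be the sum of the volume measures of the strata of $\Ll$, restricted to the ball of centre $x$ and radius $2\rho$. This measure is finite, since bounded semi-algebraic sets have finite volume in their own dimension. Let $\psi=K*\omega$. On $B$, the function $\psi$ is upper semi-continuous and bounded above. Off $\Ll$, it is smooth and satisfies $\tr_T\nabla^2\psi\ge0$ for all $k$-planes $T$.

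Moreover, $\psi=-\infty$ on $\Ll\cap B$. This is clear for $k=2$, where $\Ll$ is finite. For $k\ge3$, a point $z\in\Ll\cap B$ lies on a stratum of dimension at most $k-2$, and the integral of $|z-\cdot|^{2-k}$ over this stratum diverges.

\paragraph{Location of the maximum.} For $\delta>0$ and $a\in\RR^n$, let $g=f+\delta\psi+\dotp{a}{\cdot}$. Since $f(x)=0$, condition (M1) provides $z_0\in\Rr\cap B$ with $f(z_0)>-\rho^2/2$. On the other hand, $f\le-\rho^2$ on $M\cap\partial B$. So, for a fixed small $\delta$ and all small $a$, the function $g$ attains its maximum over $M\cap B$ at a point $z$ in the interior of $B$. Clearly $z\notin\Ll$.

We also have $z\notin\Rr$. Indeed, by (M2), the Laplace--Beltrami operator of $\Rr$ applied to $g$ equals
\[
\tr_{T_z\Rr}\nabla^2g+\dotp{H}{\nabla g}=\tr_{T_z\Rr}\nabla^2g>0,
\]
which is impossible at a local maximum.

So $z$ lies on an edge $E$. Since $g$ is smooth near $z$ and has a local maximum there, $\dotp{\nabla g(z)}{m-z}\le\frac j2|m-z|^2$ for some integer $j$ and all $m\in M$ near $z$. After increasing $j$, this holds for all $m\in M$. This means that $(z,\nabla g(z)/j)\in\mathcal A_E$. Hence $a$ belongs to the image of $\mathcal A_E$ under the smooth map
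\[
(z,w)\mapsto jw-\nabla f(z)-\delta\nabla\psi(z).
\]
By (M3) and Lemma~\ref{lem-edge}(b), the union of these images over all $E$ and $j$ has measure zero in $\RR^n$. It cannot contain every small $a$, which is a contradiction. \qed

\section{Proof of Lemma~\ref{lem-heat}}\label{app-heat}

Let $f$ be smooth, non-increasing and compactly supported on $[0,\infty)$. Let $Z'$ be a standard Gaussian vector in $\RR^c$, and define
\[
u(t,s)=\EE f\big(|w+\sqrt tZ'|^2\big),\qquad w\in\RR^c,\ |w|^2=s .
\]
The functions $u$ and $\partial_tu$ are bounded and continuous, and $u(0,\cdot)=f$. For $t>0$, we have $u(t,s)=\EE f(t\chi^2_{c+2J})$, where $J$ is a Poisson variable of mean $s/2t$. So $u(t,\cdot)$ is smooth and non-increasing on $[0,\infty)$. The heat equation in $\RR^c$ reads
\[
2\partial_tu=4s\,\partial_s^2u+2c\,\partial_su .
\]

Assume that $\Delta q\le2c$. By mollification, $\int\dotp{\nabla h}{\nabla q}\ge-2c\int h$ for every compactly supported Lipschitz function $h\ge0$. Set $U(t,y)=u(t,q(y))$. Given a test function $g\ge0$, we apply this inequality to $h=-g\,\partial_su(t,q)$ and obtain
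\begin{align*}
\int U\Delta g=-\int\partial_su\,\dotp{\nabla g}{\nabla q}
&=\int\dotp{\nabla h}{\nabla q}+\int g\,\partial_s^2u\,|\nabla q|^2\\
&\ge\int g\,\big(2c\,\partial_su+4q\,\partial_s^2u\big)=2\int g\,\partial_tU .
\end{align*}
Since $U$ and $\partial_tU$ are bounded, the inequality between the two extreme terms extends by truncation to Gaussian densities $g$. The function
\[
F(t)=\int\gamma_{\sqrt{\sigma^2-t}}(y-\mu)\,U(t,y)\,\mathrm{d}y
\]
is therefore non-increasing on $(0,\sigma^2)$. Comparing its limits at the two endpoints gives
\[
\EE f\big(q(\mu+\sigma Z)\big)\ge u\big(\sigma^2,q(\mu)\big).
\]
As $f$ is arbitrary, this is the claimed stochastic inequality. If $\Delta q\ge2c$, all these inequalities are reversed. \qed

\section{Proof of Theorem~\ref{thm-design}}\label{app-design}

The relative interiors of the faces of a polyhedral complex form a stratification. For it, (M2) is automatic, while (M1) and (M3) together say that the complex is balanced. This property is preserved by invertible linear maps, so (iv) implies (i). By Theorems~\ref{thm-dof} and~\ref{thm-law}, (i) implies (ii) and (iii). We now assume (ii) or (iii), and prove (iv).

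\paragraph{An obstruction.} Since $X$ can be rescaled, (ii) holds for every $\sigma$ as soon as it holds for $\sigma=1$. We also have
\[
\frac{\mathrm d}{\mathrm dt}\,\EE\,d_{XM}(\mu+\sqrt tZ)^2=n-\dof_{XM}(\mu,\sqrt t).
\]
So (ii) implies that $\EE\,d_{XM}(\mu+Z)^2\le n-k$ for all $\mu\in XM$.

Suppose that we can find $x\in M$ and invertible maps $X_\epsilon$ with the following property: as $\epsilon\to0$, all limit points of the sets $X_\epsilon(M-x)$ lie in a set $P$ isometric to $\RR^j\times\RR_+$, with $j\le k-1$ and $0$ on the boundary of $P$. Then $\liminf_\epsilon d_{X_\epsilon(M-x)}\ge d_P$ pointwise. The variable $d_P(Z)^2$ is the sum of a $\chi^2_{n-j-1}$ variable and of the squared negative part of an independent standard Gaussian. Its mean, and its tail at every $t>0$, are strictly larger than those of $\chi^2_{n-k}$. By Fatou's lemma, both (ii) and (iii) then fail. We construct such maps in two situations.

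\paragraph{Unbalanced points.} Suppose that \eqref{eq-wedge} holds at a point $x$ of a stratum $S$ with $\dim S<k$. Write $m-x=(a,b,w)$, where $a\in T_xS$, $b$ is the coordinate along $v$, and $w$ is orthogonal to both. Let $h=m-p_S(m)$. The component of $p_S(m)-x$ normal to $T_xS$ is $O(|m-x|^2)$. So, for $m\in M$ near $x$,
\[
b\ge2c|h|-O(|m-x|^2),\qquad |w|\le|h|+O(|m-x|^2).
\]
Take $X_\epsilon(a,b,w)=(a/\epsilon,\,b/\epsilon^{3/2},\,w/\epsilon)$. If $X_\epsilon(m-x)$ stays bounded, then $|m-x|=O(\epsilon)$ and $b=O(\epsilon^{3/2})$. It follows that $b\ge-O(\epsilon^2)$ and $w=O(\epsilon^{3/2})$. All limit points thus lie in $P=\{b\ge0,\ w=0\}$.

\paragraph{Curved points.} Suppose that $\mathrm{II}_x\ne0$ at some $x\in\Rr$. Choose a unit tangent vector $e$ and a unit normal $v$ with $\dotp{v}{\mathrm{II}_x(e,e)}=2\kappa>0$. Write $m-x=(a,s,b,w)$, where $s$ and $b$ are the coordinates along $e$ and $v$, and $a\in\RR^{k-1}$ and $w$ are the remaining tangent and normal coordinates. For $m\in M$ near $x$,
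\[
b=\kappa s^2+O\big(|a|^2+|a||s|+|s|^3\big),\qquad |w|=O\big(|a|^2+s^2\big).
\]
Take $X_\epsilon(a,s,b,w)=(a/\epsilon^4,\,s/\epsilon,\,b/\epsilon^4,\,w/\epsilon)$. If $X_\epsilon(m-x)$ stays bounded, then $\kappa s^2(1+O(\epsilon))=b+O(\epsilon^5)$ and $b=O(\epsilon^4)$. It follows that $s=O(\epsilon^2)$, $w=O(\epsilon^4)$ and $b\ge-O(\epsilon^5)$. All limit points thus lie in $P=\{s=0,\ b\ge0,\ w=0\}$.

\paragraph{Polyhedral structure.} We have shown that $M$ is balanced along all strata of dimension less than $k$, and that $\mathrm{II}=0$ on $\Rr$. As in the proof of Theorem~\ref{thm-dof}, $\Rr$ is then dense, so $M$ is minimal. Each stratum of dimension $k$ is open in an affine $k$-plane, so $M$ is contained in finitely many distinct such planes.

Let $\Pi$ be one of them. Choose a finite hyperplane arrangement in $\Pi$ which contains the intersections of $\Pi$ with the other planes, and let $\Omega$ be an open cell of this arrangement. We claim that $M\cap\Omega$ is either empty or equal to $\Omega$. Otherwise, some $z\in M\cap\Omega$ is a limit of points of $\Omega\setminus M$. Consider the points $y\in\RR^n$ near $z$ whose orthogonal projection $y'$ on $\Pi$ is not in $M$. They form a non-empty open set. Since $M\subset\Pi$ near $z$, the nearest points to such a $y$ are nearest points to $y'$ in $M\cap\Pi$. They are not interior to $M\cap\Pi$ in $\Pi$, so they do not belong to $\Rr$. This contradicts Lemma~\ref{lem-edge}(b).

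Since $\Rr$ is dense, $M$ is therefore a finite union of closed cells, which can be subdivided into a polyhedral complex. By Theorem~\ref{thm-dof}, minimality also holds for the stratification given by this complex, so the complex is balanced. \qed

\end{document}
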